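# A Short Convergence Proof for Robust Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Klima, Bloembergen, Kaisers and Tuyls introduced temporal difference (TD) methods that anticipate an occasional loss of control to an adversary, and derived their convergence from two general stochastic approximation theorems. We replace both theorems by one direct argument of about half a page. Adding the tail of a convergent noise series to the learning error turns the update into a plain average. The limit superior $L$ of the error then satisfies $L\le\gamma L$, where $\gamma<1$ is the discount factor. The only outside tools are Banach's fixed-point theorem and the convergence of $L^2$-bounded martingales. The argument covers vanishing and fixed attack probabilities, as well as the multi-agent methods. It also confirms the authors' conjecture on decaying exploration.

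## 1 Introduction

A controller for a power grid or a transport network must allow for rare moments at which a component fails or is taken over. The methods Q($\kappa$) and Expected SARSA($\kappa$) of Klima et al. [8] build this possibility into the learning target, giving weight $\varkappa$ to the action an attacker would choose. Their guarantee has three parts:

1. If $\varkappa$ tends to zero, the methods learn the optimal Q-function $Q^\star$.
2. If $\varkappa$ is fixed, they learn a robust Q-function $Q^\star_\kappa$.
3. The second statement also holds for cooperating agents with a shared table.

The proofs in [8] check the hypotheses of a lemma of Singh et al. [12] for the first part, and of a theorem of Szepesvári and Littman [13] for the other two. Most of the work lies in those cited results.

In this article we prove all three parts without any stochastic approximation theorem. Updates may be asynchronous, learning rates may depend on the history, and the parameters may approach their limits arbitrarily slowly. The proof needs no auxiliary learning process, no rescaling and no induction over epochs.

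Sections 2 and 3 review earlier proofs and fix the assumptions. Section 4 recalls the methods, and Section 5 proves their convergence. Section 6 shows by example why the multi-agent policies must be specified with care, and Section 7 concludes.

## 2 Related Work

Proofs of convergence for tabular TD methods follow several routes.

The **action-replay** proof of Watkins and Dayan [17] represents the iterates as optimal values of an auxiliary decision process. Regehr and Ayoub [10] give an elementary version for ordinary Q-learning, which cites the Robbins–Monro theorem and then reduces the error over a sequence of time intervals.

General results on **asynchronous stochastic approximation** are due to Jaakkola et al. [7] and Tsitsiklis [15], with an extension by Singh et al. [12]. The closest statement to our Lemma 1 is Theorem 5.1 of Sayin et al. [11], from which its convergence claim can be deduced. Following Tsitsiklis, they trap the error in shrinking boxes, restarting two comparison sequences for each box. Induction over shrinking boxes remains in use in recent work [4]. Our contribution is a proof that does without it.

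Measuring the **noise at the fixed point**, rather than at the current iterate, is an idea we take from Szepesvári and Littman [13, 14] and Wainwright [16]. The former compare the algorithm with a second learning process and control the difference by a rescaling argument. The latter bounds the error using three auxiliary sequences and obtains finite-time bounds for synchronous updates.

Finally, **martingale convergence** is the usual way to sum the noise. It is used in the ODE method [3] and in the Q-learning proof in the recent survey of Belomestny et al. [2], which goes on to estimate weighted noise sums. We avoid such estimates by adding the tail of the series to the iterate. This is the perturbed-state device of Kushner and Yin [9].

Thus the individual devices are known. Our observation is that, once they are combined, a single inequality for the limit superior finishes the proof.

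## 3 Background

Consider a Markov decision process (MDP) with states $S$, actions $A$, mean reward $R$, transition probabilities $P$ and discount factor $\gamma$. Write $X=S\times A$, and let $\|\cdot\|$ be the maximum norm.

At step $t$ the learner picks a pair $x_t=(s_t,a_t)$ and a learning rate $\alpha_t(x_t)$, and then observes a reward $r_t$ and a successor $s'_t$. We put $\alpha_t(x)=0$ for $x\ne x_t$. Along a single trajectory $s_{t+1}=s'_t$, but restarts are allowed. The history is a filtration $(\mathcal F_t)$ for which $x_t,\alpha_t$ are $\mathcal F_t$-measurable and $r_t,s'_t$ are $\mathcal F_{t+1}$-measurable. Starting from any table $Q_0$, a TD method computes a value $v_t$ for the successor and sets

$$
Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,(r_t+\gamma v_t),\qquad x\in X. \tag{1}
$$

Throughout we make the assumptions of [8], including those inherited from the lemmas cited there.

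- **(A1)** $S$ and $A$ are finite, and $0\le\gamma<1$.
- **(A2)** Given $\mathcal F_t$, the successor $s'_t$ has law $P(\cdot\mid x_t)$ and $r_t$ has mean $R(x_t)$. Also $|r_t|\le\rho$ for a constant $\rho$.
- **(A3)** For every $x$, with probability one (w.p.1), $0\le\alpha_t(x)\le1$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.

We use two textbook facts. A contraction of $\mathbb R^X$ has exactly one fixed point. A martingale $(M_n)$ with $\sup_n\mathbb E M_n^2<\infty$ converges to a finite limit w.p.1 [18, Chapter 12].

## 4 The Robust TD Operator $\kappa$

Suppose that an attacker will choose the next action with probability $\varkappa\in[0,1]$. The next state is then worth a weighted average of its best and worst Q-values, as in the pessimistic Q-learning of Gaskett [5]. If every entry of the table is wrong by at most $d$, this average is also wrong by at most $d$. This property is what drives convergence.

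### 4.1 Formal Model

A map $V:\mathbb R^X\to\mathbb R^S$ is a *non-expansion* if $\|VQ-VQ'\|\le\|Q-Q'\|$ for all $Q,Q'$. For such a map, the right-hand side of

$$
Q(x)=R(x)+\gamma\sum_{s'}P(s'\mid x)\,(VQ)(s') \tag{2}
$$

is a $\gamma$-contraction in $Q$. Hence (2) has a unique solution $Q_V$. For $(VQ)(s)=\max_aQ(s,a)$ this solution is $Q^\star$.

A maximum, a minimum or an average with fixed weights changes by at most $d$ when each input changes by at most $d$. Therefore:

> **(N)** Any map $V$ built from table entries by nesting these three operations is a non-expansion, and satisfies $\|VQ\|\le\|Q\|$.

### 4.2 Examples of TD($\kappa$) Methods

#### 4.2.1 Single-Agent Methods

With attack probability $\varkappa_t$ and policy $\pi_t$, **Expected SARSA($\kappa$)** uses

$$
v_t=(1-\varkappa_t)\sum_a\pi_t(a\mid s'_t)\,Q_t(s'_t,a)+\varkappa_t\min_aQ_t(s'_t,a). \tag{3}
$$

**Q($\kappa$)** uses the same formula with $\pi_t$ greedy for $Q_t$, whatever policy generates the data. In both cases $|v_t|\le\|Q_t\|$.

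However ties are broken, the mean of a function $h(a)$ under an $\epsilon$-greedy choice of $a$ is

$$
Gh=(1-\epsilon)\max_ah(a)+\frac{\epsilon}{|A|}\sum_ah(a).
$$

So for fixed $\varkappa$ and an $\epsilon$-greedy policy, (3) reads $v_t=(V^{\varkappa,\epsilon}Q_t)(s'_t)$, where

$$
(V^{\varkappa,\epsilon}Q)(s)=(1-\varkappa)\,GQ(s,\cdot)+\varkappa\min_aQ(s,a). \tag{4}
$$

The case $\epsilon=0$ is Q($\kappa$).

#### 4.2.2 Multi-Agent Methods

Two agents share a reward and a table on $S\times A$, with $A=A_1\times A_2$. Let $G_i$ be the operation $G$ applied to the variable $a_i\in A_i$. Writing $q=Q(s,\cdot,\cdot)$, **multi-agent Expected SARSA($\kappa$)** uses $v_t=(VQ_t)(s'_t)$ with

$$
(VQ)(s)=(1-\varkappa)\,G_1G_2q+\frac\varkappa2\min_{a_1}G_2q+\frac\varkappa2\min_{a_2}G_1q. \tag{5}
$$

For $\epsilon=0$ each $G_i$ is a maximum, and (5) is **multi-agent Q($\kappa$)**.

In [8] the $G_i$ are written as expectations over policies $\pi_i$, whose dependence on the joint table is not spelled out. The proof there treats them as nested $\epsilon$-greedy operations, which gives (5). We also allow two variants: the first term may use an $\epsilon$-greedy choice of the joint action, or the $G_i$ may be expectations under fixed policies. Section 6 examines one further reading.

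For each method with fixed parameters, the *robust Q-function* $Q^\star_\kappa$ is the solution of (2) for that method's map $V$. It exists and is unique by (N).

## 5 Theoretical Analysis

We first treat vanishing attack probabilities, then fixed ones, and then several agents. All three cases follow from Lemma 1.

### 5.1 Convergence to the Optimal $Q^\star$

**Lemma 1.** *Assume (A1)–(A3), and let $Q_t$ follow (1) with $|v_t|\le\|Q_t\|$.*

*(a) For all $t$, $\|Q_t\|\le B:=\max\{\|Q_0\|,\rho/(1-\gamma)\}$.*

*(b) If $V$ is a non-expansion and $v_t-(VQ_t)(s'_t)\to0$ w.p.1, then $Q_t\to Q_V$ w.p.1.*

*Proof.* Part (a) follows by induction from (1), since $\rho+\gamma B\le B$.

For (b), put $\Delta_t=Q_t-Q_V$ and $L=\limsup_t\|\Delta_t\|$, which is finite by (a). Define

$$
\xi_t=r_t+\gamma(VQ_V)(s'_t)-Q_V(x_t),\qquad e_t=\gamma\big(v_t-(VQ_V)(s'_t)\big).
$$

The hypotheses give $|e_t|\le\gamma\|\Delta_t\|+o(1)$, so $\limsup_t|e_t|\le\gamma L$ w.p.1. Fix $x$ and write $\alpha_t=\alpha_t(x)$. Since $\alpha_t=0$ unless $x_t=x$, equation (1) becomes

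$$
\Delta_{t+1}(x)=(1-\alpha_t)\Delta_t(x)+\alpha_t(\xi_t+e_t). \tag{6}
$$

*The series $\sum_t\alpha_t\xi_t$ converges.* The variables $\xi_t$ are bounded by a constant $K$, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$ by (2) and (A2). For a positive integer $N$, let

$$
\alpha^{(N)}_t=\alpha_t\,\mathbf 1\Big\{\textstyle\sum_{k\le t}\alpha_k^2\le N\Big\}.
$$

This weight is $\mathcal F_t$-measurable, and the squares of the weights sum to at most $N$. The partial sums of $\sum_t\alpha^{(N)}_t\xi_t$ therefore form a martingale with second moments at most $K^2N$, and converge w.p.1. By (A3), almost every sample path has an $N$ with $\alpha^{(N)}_t=\alpha_t$ for all $t$. Hence w.p.1 the tails

$$
Z_t=\sum_{k\ge t}\alpha_k\xi_k
$$

exist and tend to zero.

*The tail absorbs the noise.* We now argue on a single sample path, outside the null sets above, so it does not matter that $Z_t$ depends on the future. Let $D_t=\Delta_t(x)+Z_t$. Adding $Z_{t+1}=Z_t-\alpha_t\xi_t$ to (6) gives

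$$
D_{t+1}=(1-\alpha_t)D_t+\alpha_t(e_t+Z_t). \tag{7}
$$

Take any $b>\gamma L$, and choose $n$ such that $|e_t+Z_t|\le b$ for all $t\ge n$. For these $t$, (7) yields $|D_{t+1}|-b\le(1-\alpha_t)(|D_t|-b)$. Thus

$$
|D_t|-b\le(|D_n|-b)\prod_{k=n}^{t-1}(1-\alpha_k),
$$

and the product tends to zero because $\sum_k\alpha_k=\infty$. Since $Z_t\to0$ and $b>\gamma L$ was arbitrary, $\limsup_t|\Delta_t(x)|\le\gamma L$.

Taking the maximum over the finitely many $x$ gives $L\le\gamma L$. Hence $L=0$. ∎

A policy sequence is *greedy in the limit* if, w.p.1, the probability that $\pi_t(\cdot\mid s'_t)$ gives to actions not maximizing $Q_t(s'_t,\cdot)$ tends to zero. By Lemma 1(a), this implies

$$
g_t:=\max_aQ_t(s'_t,a)-\sum_a\pi_t(a\mid s'_t)\,Q_t(s'_t,a)\longrightarrow0\quad\text{w.p.1}. \tag{8}
$$

Only (8) is used below. The usual GLIE assumption also asks for infinite exploration, which is already part of (A3). For Q($\kappa$) we have $g_t=0$.

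**Theorem 2.** *Assume (A1)–(A3) and $\varkappa_t\to0$ w.p.1. Then Q($\kappa$) converges to $Q^\star$ w.p.1. So does Expected SARSA($\kappa$) if its policy is greedy in the limit.*

*Proof.* By (3), $|v_t-\max_aQ_t(s'_t,a)|\le g_t+2B\varkappa_t\to0$. Apply Lemma 1(b) with $(VQ)(s)=\max_aQ(s,a)$. ∎

### 5.2 Convergence to the Robust $Q^\star_\kappa$

**Theorem 3.** *Assume (A1)–(A3), and fix $\varkappa,\epsilon\in[0,1]$. Then Q($\kappa$) and $\epsilon$-greedy Expected SARSA($\kappa$) converge w.p.1 to their respective robust Q-functions.*

*Proof.* The map (4) is a non-expansion by (N), and $v_t=(V^{\varkappa,\epsilon}Q_t)(s'_t)$ exactly, with $\epsilon=0$ for Q($\kappa$). Apply Lemma 1(b). ∎

Klima et al. conjecture that Expected SARSA($\kappa$) also converges when $\varkappa$ is fixed and exploration decays. The same lemma proves this and identifies the limit.

**Corollary 4.** *Assume (A1)–(A3), let $\varkappa_t$ tend w.p.1 to a constant $\varkappa$, and let the policy be greedy in the limit. Then Expected SARSA($\kappa$) converges w.p.1 to the robust Q-function of Q($\kappa$) with parameter $\varkappa$.*

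*Proof.* We have $|v_t-(V^{\varkappa,0}Q_t)(s'_t)|\le g_t+2B|\varkappa_t-\varkappa|\to0$. Apply Lemma 1(b). ∎

The corollary can also be obtained from the lemma of Singh et al. [12], a route sketched in a commented-out note in the arXiv source of [8].

### 5.3 Convergence in the Multi-Agent Case

**Theorem 5.** *Assume (A1)–(A3) for the joint action set $A_1\times A_2$, and fix $\varkappa,\epsilon\in[0,1]$. Then multi-agent Q($\kappa$) and multi-agent Expected SARSA($\kappa$), as defined in Section 4.2.2, converge w.p.1 to their respective robust Q-functions.*

*Proof.* The shared table follows (1) with $v_t=(VQ_t)(s'_t)$. The map (5) and both of its variants are of the form (N), so Lemma 1(b) applies. ∎

## 6 An Example with Two Fixed Points

One could read multi-agent Expected SARSA($\kappa$) differently. The agents first select a maximizing joint action. Each then explores independently around its own component, and uses that policy in all three terms of the target. The following example shows that this version need not have a unique robust Q-function, so Theorem 5 cannot extend to it. A similar effect is known for Boltzmann averaging [1].

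Take $A_1=A_2=\{1,2\}$, $\gamma=\frac13$ and $\varkappa=\epsilon=\frac12$. Each agent then plays its selected action with probability $\frac34$. There is a state $s$ and an absorbing state $z$ with zero reward, and sampling restarts at $s$ after each step taken in $z$. At $s$, the joint action $(1,1)$ earns $\frac{251}{96}$ and stays in $s$. The actions $(1,2)$, $(2,1)$ and $(2,2)$ earn $0$, $-1$ and $-31$, and lead to $z$.

Consider the two tables that vanish at $z$ and have

$$
Q(s,\cdot,\cdot)=\begin{pmatrix}u&0\\-1&-31\end{pmatrix},\qquad u=\pm1.
$$

The value $v$ of $s$ gives weights $\frac12,\frac14,\frac14$ to the three cases below.

| $u$ | Selected action | No attack | Agent 1 attacked | Agent 2 attacked | $v$ |
|---|---|---|---|---|---|
| $1$ | $(1,1)$ | $-25/16$ | $-34/4$ | $-31/4$ | $-155/32$ |
| $-1$ | $(1,2)$ | $-97/16$ | $-94/4$ | $-31/4$ | $-347/32$ |

In both rows $\frac{251}{96}+\frac13v=u$. Every TD error is therefore zero at both tables, and a run started at either one stays there forever. The cause is that this target jumps when the selected action changes, so it is not a non-expansion.

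## 7 Discussion and Conclusion

The three convergence theorems of [8] and the conjecture stated there all follow from identity (7). Three choices keep the proof short:

- Measuring the noise at the fixed point makes it bounded and centred, however the policy and the attack probability vary.
- Adding the tail of the noise series removes the need to construct a separate noise-averaging process and prove that it converges.
- Passing to the limit superior replaces the induction over shrinking boxes. Each coordinate is treated alone, so no relation between their update frequencies is needed.

By (N), the proof applies unchanged to any finite number of agents, to simultaneous attacks on several of them, to random failures and to state-dependent attack probabilities, provided the target is built from maxima, minima and fixed averages. Like the theorems of [8], it gives no rate of convergence and requires $\gamma<1$.
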